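# Approximability of the Min Benchmark Problem for Totally Unimodular Set System Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the min benchmark, which is the payment in the cheapest first price equilibrium, of the totally unimodular set system auctions of Adler and Hochbaum. When $k$ disjoint sets are procured, their bounds determine this benchmark up to a factor of $k+1$. We prove, for every fixed $k$, that achieving any smaller constant factor is NP-hard. In contrast, for $k$-flow auctions with fixed $k$ we give a polynomial time approximation scheme, and for $k=1$ a fully polynomial one.

## 1. Introduction

In a *set system auction*, a customer has to hire one of several feasible teams of agents. The payment of a truthful mechanism for this task is commonly compared with the payment in an equilibrium of the first price auction. The cheapest equilibrium defines the *min benchmark* $\nu$ of [KKT05], and the most expensive one defines the *max benchmark* $\mu$ of [EGG07].

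The max benchmark is the value of a linear program, whereas the min benchmark is NP-hard to compute. This is proved in [EGG07] for general set systems, and in [CK07] for the purchase of a single path. For paths, it is shown in [EGG07] that the two benchmarks differ by a factor of at most 2, and that this factor is attained. The *$k$-flow auction*, in which $k$ arc-disjoint paths are purchased, is studied in [CEGP10] and [KSM10].

Adler and Hochbaum [AH11] extend the known benchmark bounds from $k$-flows to totally unimodular systems. They prove a formula for $\mu(k)$ and the lower bound $\nu(k)\ge k\Gamma$. Here $\Gamma$ is the least possible cost of the most expensive among $k+1$ disjoint teams. Their results imply

$$k\Gamma\le \nu(k)\le\mu(k)\le (k+1)\,k\Gamma ,$$

so $\nu(k)$ can be approximated within a factor of $k+1$ in polynomial time. Our goal is to determine whether $\nu(k)$ can be located more precisely, and whether the answer is the same for flows as for their generalization. We know of no earlier inapproximability result for totally unimodular auctions, and of no ratio better than $k+1$ for flows.

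### 1.1. Contributions

Our main result is that the factor $k+1$ is optimal for every fixed $k$, unless P = NP (Theorem 3.5). Specifically, we construct instances in which $\Gamma$ and $\mu(k)$ are known and $\mu(k)/(k\Gamma)$ is arbitrarily close to $k+1$. On these instances it is NP-hard to distinguish $\nu(k)=k\Gamma$ from $\nu(k)=\mu(k)$. The teams in the construction are directed cuts. As a consequence, the approximation threshold of the min benchmark for the cut auction of [KSM10], in directed graphs, is exactly 2 (Corollary 3.6).

We then show that this obstacle is absent for flows. For every fixed $k$ and $\epsilon>0$, an equilibrium of a $k$-flow auction with payment at most $(1+\epsilon)\nu(k)$ can be found in polynomial time (Theorem 3.10). For $k=1$ the time can be made polynomial in $1/\epsilon$ as well (Theorem 3.11), which complements the NP-hardness result of [CK07]. Thus, although the bounds of [AH11] treat the two settings alike, their min benchmarks differ sharply in approximability.

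### 1.2. Notation and Preliminaries

We write matrices and vectors in boldface. For a set $J$ of columns, $\mathbf A_J$ and $\mathbf x_J$ are the restrictions to $J$. All data are rational. To *approximate $\nu$ within $\rho$* is to compute a number in $[\nu,\rho\nu]$. The length of an interval $I$ is $|I|$.

A *Label Cover* instance consists of a bipartite graph $(U,W,F)$ without isolated vertices, a label set $\Sigma$, and a map $\psi_e:\Sigma\to\Sigma$ for each edge $e\in F$. A labeling of the vertices *satisfies* $e=(u,v)$ if $\psi_e$ maps the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [AS98, ALMSS98] and the parallel repetition theorem [R98].

**Theorem 1.1.** *For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\delta$ of the edges.*

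## 2. First Price Set System Auction Problem

We use the model of [AH11]. Let $\mathbf A$ have $n$ columns, let $(\mathbf A,\mathbf b)$ be totally unimodular with $\mathbf b\ne\mathbf 0$, and let $\mathbf c\ge \mathbf 0$. For a positive integer $k$, define

$$\mathcal P(k):\qquad \phi(k)=\min\{\mathbf{cx}\mid \mathbf{Ax}=k\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf 1\}.$$

The vertices of this polytope are binary. Problem $\mathcal P(k)$ is *monopoly-free* if each variable vanishes in some feasible solution.

**Proposition 2.1** ([AH11, Propositions 2.1 and 2.2]; part (a) goes back to [BT78]).

(a) *Every binary feasible solution to $\mathcal P(k)$ is a sum of $k$ binary feasible solutions to $\mathcal P(1)$.*

(b) *If $\mathcal P(k)$ is monopoly-free, then $\mathcal P(k+1)$ is feasible.*

The converse of (b) follows from (a), by decomposing a binary solution to $\mathcal P(k+1)$ and dropping one summand.

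As in [AH11], we assume throughout that $\mathcal P(k)$ is monopoly-free and has a unique optimal solution $\mathbf x^*$. The columns in $J_1=\{j\mid \mathbf x^*_j=1\}$ are *winning*. The remaining columns form the set $J_0$ and are *losing*.

Two special cases will be used. Both are defined by a directed graph with distinct nodes $s,t$, and in both the agents are the arcs.

In the *$k$-flow auction*, $\mathbf A$ is the node-arc incidence matrix, and $\mathbf{Ax}=k\mathbf b$ states that $\mathbf x$ is an $s$–$t$ flow of value $k$.

In the *$k$-dicut auction*, the graph is weakly connected. Fix a spanning tree and add an auxiliary arc $(s,t)$. Let $(\mathbf A,-\mathbf b)$ be the signed fundamental cycle matrix, whose last column belongs to the auxiliary arc. This matrix is totally unimodular, and $\mathbf b\neq \mathbf 0$. Its kernel consists of the potential differences, and its row space consists of the circulations. Hence:

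- $\mathbf{Ax}=k\mathbf b$ holds if, and only if, $\mathbf x_{(u,v)}=p(v)-p(u)$ for a node potential $p$ with $p(s)=0$ and $p(t)=k$.
- The vectors $\mathbf f=\mathbf{yA}$ are exactly the $s$–$t$ flows, with arc values unrestricted in sign. The value of $\mathbf f$ is $\mathbf{yb}$.

In particular, the binary solutions to $\mathcal P(1)$ are the $s$–$t$ cuts that no arc crosses backward. The customer buys $k$ disjoint such cuts.

## 3. Benchmark Problems

A price vector $\mathbf z$ is an *equilibrium* if it meets the following requirements.

(3.1) $\mathbf z_{J_1}\ge\mathbf c_{J_1}$ and $\mathbf z_{J_0}=\mathbf c_{J_0}$.

(3.2) $\mathbf x^*$ minimizes $\mathbf{zx}$ over the binary feasible solutions to $\mathcal P(k)$.

(3.3) Each variable vanishes in at least one such minimizer.

The benchmarks $\nu(k)$ and $\mu(k)$ are the minimum and the maximum of the *payment* $\mathbf{zx}^*$ over all equilibria.

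Let $\Gamma$ be the minimum of $\max_i\mathbf{cx}^i$ over all binary solutions $\mathbf x^1,\dots,\mathbf x^{k+1}$ to $\mathcal P(1)$ with disjoint supports. In [AH11, Theorems 3.1 and 3.4], it is proved that

$$\mu(k)=k[\phi(k+1)-\phi(k)],\qquad \nu(k)\ge k\Gamma. \tag{3.4}$$

The next proposition follows by an argument used for flows in [CEGP10].

**Proposition 3.1.** $k\Gamma\le\nu(k)\le\mu(k)\le(k+1)k\Gamma$. *In particular, $\nu(k)$ can be approximated within $k+1$ in polynomial time.*

*Proof.* Combine (3.4) with $\phi(k)\ge0$ and $\phi(k+1)\le(k+1)\Gamma$. The approximation is $\mu(k)$. ∎

We also need a dual description of the equilibria. It is essentially contained in the proof of [AH11, Proposition 3.3], which generalizes a theorem of [GC10]. Let

$$\mathbf Y=\{\mathbf y\mid \mathbf{yA}_{J_0}\le\mathbf c_{J_0},\ \mathbf{yA}_{J_1}\ge\mathbf c_{J_1}\}.$$

We say that $\mathbf y\in\mathbf Y$ is *supported* by a binary feasible solution $\bar{\mathbf x}$ to $\mathcal P(k+1)$ if $\mathbf{yA}_j=\mathbf c_j$ for every losing $j$ with $\bar{\mathbf x}_j=1$. Let $\mathbf z(\mathbf y)$ agree with $\mathbf c$ on $J_0$ and with $\mathbf{yA}$ on $J_1$.

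**Proposition 3.2.** *The equilibria are exactly the vectors $\mathbf z(\mathbf y)$ with $\mathbf y$ supported. The payment of $\mathbf z(\mathbf y)$ is $k\,\mathbf{yb}$.*

*Proof.* Suppose $\bar{\mathbf x}$ supports $\mathbf y$, and let $\mathbf z=\mathbf z(\mathbf y)$. Then (3.1) holds and $\mathbf z\ge\mathbf{yA}$. So $\mathbf{zx}\ge k\mathbf{yb}$ for every feasible solution $\mathbf x$ to $\mathcal P(k)$, with equality when $\mathbf x=\mathbf x^*$ or $\mathbf x\le\bar{\mathbf x}$. This gives (3.2). Decomposing $\bar{\mathbf x}$ by Proposition 2.1(a) and dropping a suitable summand gives (3.3).

Conversely, let $\mathbf z$ be an equilibrium, and let $\hat{\mathbf x}$ be the average of the minimizers in (3.3). Since $\hat{\mathbf x}<\mathbf 1$, it also minimizes $\mathbf{zx}$ when the upper bounds are removed. By duality, there is a $\mathbf y$ with $\mathbf{yA}\le\mathbf z$, with equality on the supports of $\hat{\mathbf x}$ and $\mathbf x^*$. Thus $\mathbf y\in\mathbf Y$ and $\mathbf z=\mathbf z(\mathbf y)$. The restriction of $\mathcal P(k)$ to the support of $\hat{\mathbf x}$ is monopoly-free. By Proposition 2.1(b), these columns contain a binary solution to $\mathcal P(k+1)$, and this solution supports $\mathbf y$. ∎

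### 3.1. The Min Benchmark Problem for Dicuts

Fix $k\ge1$ and a rational $0<\eta<1$, and let

$$\Lambda=k+1-k\eta .$$

We first restate Label Cover as a problem of buying labels. This formulation and the random labeling argument below are standard; see [ABSS97, K01]. We add an entry fee, which will make $\nu(k)=\mu(k)$ hold exactly in the negative case.

Consider a Label Cover instance with $m$ edges. The *items* are a special item $*$ and the pairs $(v,\alpha)$ of a vertex and a label. Their weights are

$$w(*)=\frac\eta2,\qquad w(v,\alpha)=\frac{\eta\deg(v)}{4m}.$$

A *witness* for the edge $e=(u,v)$ is a pair $\sigma=(e,\alpha)$ with $\alpha\in\Sigma$. It requires the items

$$T(\sigma)=\{*,\ (u,\alpha),\ (v,\psi_e(\alpha))\}.$$

A set $S$ of items *covers* $e$ if $T(\sigma)\subseteq S$ for some witness $\sigma$ for $e$. Let $\operatorname{cov}(S)$ be the fraction of edges that $S$ covers.

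**Proposition 3.3.** *If no labeling satisfies more than a fraction $\eta^5/256$ of the edges, then $\operatorname{cov}(S)\le w(S)$ for every $S$.*

*Proof.* Suppose that $\operatorname{cov}(S)>w(S)$. Then $w(S)<1$ and $*\in S$, so $\operatorname{cov}(S)>\eta/2$. Let $S_v=\{\alpha\mid (v,\alpha)\in S\}$. Since $w(S)<1$, the average of $|S_u|+|S_v|$ over the edges $(u,v)$ is less than $4/\eta$. Hence this sum exceeds $16/\eta^2$ on less than a fraction $\eta/4$ of the edges.

So more than a fraction $\eta/4$ of the edges are covered and have $|S_u||S_v|\le64/\eta^4$. Label each $v$ independently and uniformly from $S_v$, or arbitrarily if $S_v$ is empty. The expected fraction of satisfied edges exceeds $\eta^5/256$, a contradiction. ∎

We now construct the auction. Its graph is a ladder with nodes $s_0,\dots,s_k$ and $t_0,\dots,t_k$, where $s=s_0$ and $t=t_k$, together with $k$ *blocks*. For $i=1,\dots,k$, block $i$ has a node $g^i$ for each item $g$, a node $\sigma^i$ for each witness $\sigma$, and a node $e^i$ for each edge $e$. The arcs are as follows.

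| Arc | Range | Cost |
|---|---|---|
| rails $(s_{i-1},s_i)$, $(t_{i-1},t_i)$ | $1\le i\le k$ | $0$ |
| rungs $(s_i,t_i)$ | $0\le i<k$ | $1-\eta$ |
| last rung $(s_k,t_k)$ | | $1$ |
| $(s_{i-1},g^i)$ | all items $g$ | $w(g)$ |
| $(\sigma^i,g^i)$ | $g\in T(\sigma)$ | $0$ |
| $(\sigma^i,t_{i-1})$ | all witnesses $\sigma$ | $0$ |
| $(\sigma^i,e^i)$ | $\sigma$ a witness for $e$ | $0$ |
| $(e^i,s_i)$ | all edges $e$ | $1/m$ |

The idea is that a supported flow must saturate every rung. Its value can be small only if the same flow is used on successive rungs. For this it has to pass from $t_{i-1}$ to $s_i$ through block $i$, which pays off only when a cheap set of items covers many edges.

**Proposition 3.4.** *This $k$-dicut auction is monopoly-free and has a unique optimal solution, whose arcs are the rails and the arcs $(\sigma^i,e^i)$. Moreover, $\Gamma=1$, $\mu(k)=k\Lambda$, and the potential $\bar p$ of every feasible solution to $\mathcal P(k+1)$ satisfies*

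$$\bar p(s_i)=i,\qquad \bar p(t_i)=i+1,\qquad i=0,\dots,k. \tag{3.5}$$

*Proof.* Define $p^*$ to be $i$ on $s_i,t_i,e^i$, and $i-1$ on $g^i,\sigma^i$. This gives a solution to $\mathcal P(k)$ of cost zero with the stated arcs.

In any solution of cost zero, the two ends of each arc of positive cost have equal potentials. Hence $p(s_k)=k$. The rails force $p(s_i)=i$, and therefore $p(t_i)=p(e^i)=i$ and $p(g^i)=i-1$. The arcs $(\sigma^i,t_{i-1})$ and $(\sigma^i,e^i)$ then force $p(\sigma^i)=i-1$. This proves uniqueness.

Each path $s_0,\dots,s_i,t_i,\dots,t_k$ has $k+1$ arcs, which implies (3.5). So every solution to $\mathcal P(k+1)$ uses all the rungs, and thus $\phi(k+1)\ge\Lambda$ and $\Gamma\ge1$.

Raising $p^*$ by one on $t_0,\dots,t_k$ gives a solution to $\mathcal P(k+1)$, so the auction is monopoly-free. The only arcs of positive cost in this solution are the rungs. Its arcs from potential $i$ to potential $i+1$, for $i=0,\dots,k$, form $k+1$ disjoint solutions to $\mathcal P(1)$ with one rung each. Hence $\phi(k+1)=\Lambda$ and $\Gamma=1$. Finally, (3.4) gives $\mu(k)=k\Lambda$. ∎

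**Theorem 3.5.** *Fix $k\ge1$ and a rational $0<\eta<1$. Among $k$-dicut auctions with $\Gamma=1$ and $\mu(k)=k(k+1-k\eta)$, it is NP-hard to distinguish those with $\nu(k)=k\Gamma$ from those with $\nu(k)=\mu(k)$. Consequently, unless* P = NP, *no polynomial time algorithm approximates the min benchmark of totally unimodular auctions within a constant smaller than $k+1$.*

*Proof.* Apply Theorem 1.1 with $\delta=\eta^5/256$, followed by the construction above, which takes polynomial time. We identify $\mathbf y$ with the flow $\mathbf f=\mathbf{yA}$. Membership in $\mathbf Y$ means that $\mathbf f\le\mathbf c$ on the losing arcs and $\mathbf f\ge\mathbf 0$ on the winning arcs.

**(a)** Suppose that a labeling satisfies all edges. Let $S$ consist of $*$ and the items of this labeling, so that $w(S)=\eta$. For each edge $e$, choose a witness $\sigma_e$ with $T(\sigma_e)\subseteq S$.

Raise $p^*$ by one on all $t_i$, on all $g^i$ with $g\in S$, and on all $\sigma_e^i$. Every arc still has potential difference 0 or 1, so we obtain a binary solution $\bar{\mathbf x}$ to $\mathcal P(k+1)$. Its losing arcs are the rungs, the arcs $(s_{i-1},g^i)$ with $g\in S$, and some zero cost arcs leaving witnesses that were not chosen.

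Let $\mathbf f=\mathbf c$ on the rungs, on the arcs $(s_{i-1},g^i)$ with $g\in S$, and on all arcs $(e^i,s_i)$. On the arcs leaving a chosen witness, set

$$\mathbf f_{(\sigma_e^i,e^i)}=\frac1m,\qquad \mathbf f_{(\sigma_e^i,t_{i-1})}=-\frac{1-\eta}m,\qquad \mathbf f_{(\sigma_e^i,*^i)}=-\frac\eta{2m},\qquad \mathbf f_{(\sigma_e^i,g^i)}=-\frac\eta{4m},$$

where $g$ ranges over the two items of $T(\sigma_e)\setminus\{*\}$. Set $\mathbf f=0$ elsewhere.

The five values at $\sigma_e^i$ sum to zero. Flow is conserved at each $e^i$ and at $t_0,\dots,t_{k-1}$. It is conserved at the item nodes because $*$ is required by $m$ chosen witnesses, and $(v,\alpha)\in S$ by $\deg(v)$ of them. One unit leaves each $s_i$, and one unit enters each $s_i$ with $i\ge1$.

Thus $\mathbf f$ is a flow of value 1. It belongs to $\mathbf Y$ and equals $\mathbf c$ on the losing arcs of $\bar{\mathbf x}$. By Propositions 3.1 and 3.2, $\nu(k)=k=k\Gamma$.

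**(b)** Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Let $\mathbf f=\mathbf{yA}$ be supported by $\bar{\mathbf x}$, and let $\bar p$ be the integer potential of $\bar{\mathbf x}$. Since $\mathbf A(\bar{\mathbf x}-\mathbf x^*)=\mathbf b$,

$$\mathbf{yb}=\sum_{j\in J_0:\ \bar{\mathbf x}_j=1}\mathbf c_j\ -\sum_{j\in J_1:\ \bar{\mathbf x}_j=0}\mathbf f_j . \tag{3.6}$$

By (3.5), the rails and rungs contribute exactly $\Lambda$ to the right-hand side. We show that every block contributes a nonnegative amount.

By (3.5), all nodes of block $i$ have potential $i-1$ or $i$. Let $S=\{g\mid\bar p(g^i)=i\}$. The arcs $(s_{i-1},g^i)$ contribute $w(S)$, and the losing arcs of cost zero contribute nothing.

It remains to consider the arcs incident to a node $e^i$. Those entering $e^i$ are winning, so their flows are nonnegative. These flows sum to $\mathbf f_{(e^i,s_i)}\le1/m$. The arcs at $e^i$ therefore contribute at least $-1/m$.

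If $\bar p(e^i)=i-1$, then $\bar{\mathbf x}$ uses $(e^i,s_i)$, which adds $1/m$ and makes the contribution nonnegative. A negative contribution thus requires $\bar p(e^i)=i$ and an entering arc $(\sigma^i,e^i)$ that $\bar{\mathbf x}$ does not use. In that case $\bar p(\sigma^i)=i$. The arcs $(\sigma^i,g^i)$ then force $T(\sigma)\subseteq S$, so $S$ covers $e$.

The block therefore contributes at least $w(S)-\operatorname{cov}(S)$, which is nonnegative by Proposition 3.3. Hence $\mathbf{yb}\ge\Lambda$, and $\nu(k)=k\Lambda=\mu(k)$ by Proposition 3.2.

The last assertion follows by taking $\eta$ sufficiently small. ∎

In the *cut auction* of [KSM10], a set of arcs is feasible if it meets every $s$–$t$ path. Its equilibria are defined by (3.1)–(3.3) with these feasible sets. The cheapest set need not be unique here, but the benchmarks do not depend on which cheapest set is taken as $J_1$ [EGG07, Section 6.3].

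**Corollary 3.6.** *The min benchmark of monopoly-free cut auctions in directed graphs can be approximated within 2 in polynomial time. It is NP-hard to approximate within any smaller constant.*

*Proof.* Take the construction with $k=1$, and add for each arc an opposite arc of cost 3. Every binary solution to $\mathcal P(1)$ is a feasible set. Conversely, consider a feasible set with no new arc. No old arc enters the set of nodes that remain reachable from $s$ after its removal, so it contains a solution to $\mathcal P(1)$.

A vector satisfying (3.1) and (3.2) for $\mathcal P(1)$ can be raised to an equilibrium, so its payment is at most $\mu(1)<3$. Sets containing a new arc thus play no role in (3.2) and (3.3). The two auctions have the same equilibrium payments, and Theorem 3.5 applies.

For the upper bound, let $\mathbf z$ and $\mathbf z'$ be equilibria of any cut auction. Let $C_1$ and $C_2$ be the minimum cuts under $\mathbf z$ with the smallest and the largest source side. An arc in both lies in every minimum cut, so by (3.3) it is not winning. Applying (3.2) to $\mathbf z'$ gives

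$$\mathbf z'(J_1)\le\sum_{i=1}^2\mathbf z'(J_1\setminus C_i)\le\sum_{i=1}^2\mathbf c(C_i\setminus J_1)\le 2\,\mathbf z(J_1).$$

Hence $\mu\le2\nu$. The value $\mu$ is given by a linear program whose separation problem is a minimum cut problem. ∎

### 3.2. The Min Benchmark Problem for Flows

Consider now a $k$-flow auction. We delete the nodes that cannot be reached from $s$, which does not affect the benchmarks. Since $\mathbf x^*$ is unique and $\mathbf c\ge\mathbf 0$, it contains no cycle. It therefore decomposes into simple paths $Q_1,\dots,Q_k$. We write $u\preceq_i v$ if $u$ precedes or equals $v$ on $Q_i$.

The *residual graph* contains every losing arc $j$, with length $\mathbf c_j$, and the reverse of every winning arc $j$, with length $-\mathbf c_j$. It has no negative cycle. Let $d(u,v)$ be its distance function, with value $+\infty$ if there is no path. As $\mathcal P(k+1)$ is feasible, $t$ is reachable from $s$ in this graph. Hence so are all nodes of the $Q_i$, and then all nodes. Reversed arcs have nonpositive length, so

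$$w\preceq_i w'\quad\Longrightarrow\quad d(v,w)\le d(v,w')\ \text{ for all } v. \tag{3.7}$$

We identify $\mathbf y$ with the potential $\pi$ for which $\mathbf{yA}_{(u,v)}=\pi(v)-\pi(u)$ and $\mathbf{yb}=\pi(t)-\pi(s)$. Then $\pi\in\mathbf Y$ if, and only if, $\pi(v)-\pi(u)\le d(u,v)$ for all $u,v$. Such a potential is nondecreasing along each $Q_i$.

Call a losing arc $(u,v)$ *tight* if its cost is $\pi(v)-\pi(u)$. Call a residual path *tight* if all its losing arcs are tight. A potential $\pi\in\mathbf Y$ is supported exactly when there is a tight $s$–$t$ path. Indeed, $\bar{\mathbf x}-\mathbf x^*$ contains such a path, and augmenting $\mathbf x^*$ along such a path gives a supporting solution.

The next proposition builds an equilibrium from labels that are only partly consistent with the distances. A *schedule* is a sequence $s=v_0,v_1,\dots,v_r=t$ of nodes of the paths $Q_i$, possibly with repetitions, together with real labels $\ell_0,\dots,\ell_r$ such that:

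(i) for each $q\ge1$, either $v_q\preceq_i v_{q-1}$ for some $i$ (a *retreat*), or $\ell_q-\ell_{q-1}\ge d(v_{q-1},v_q)$;

(ii) $\ell_p-\ell_q\le d(v_q,v_p)$ whenever $p<q$.

Its *length* is $\ell_r-\ell_0$.

**Proposition 3.7.** *Given a schedule of length $\lambda$, an equilibrium with payment at most $k\lambda$ can be computed in polynomial time.*

*Proof.* Define $\pi(v)=\min_p[\ell_p+d(v_p,v)]$. By the triangle inequality, $\pi\in\mathbf Y$. By (ii), the minimum for $v=v_q$ is attained at some $p\le q$. In particular, $\pi(s)=\ell_0$ and $\pi(t)\le\ell_r$.

We show by induction that there is a tight path from $s$ to each $v_q$. A retreat uses only reversed arcs, so it preserves this property. For any other step, (i) implies that the minimum for $v_q$ is attained at some $p<q$. Then

$$\pi(v_q)=\ell_p+d(v_p,v_q)\ge\pi(v_p)+d(v_p,v_q).$$

Since $\pi\in\mathbf Y$, a shortest path from $v_p$ to $v_q$ is tight. Thus $\pi$ is supported, and Proposition 3.2 applies. ∎

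Condition (ii) involves the whole history of a schedule. We shall keep a summary of this history whose accuracy decreases with distance, as in hierarchical methods for particle simulation [BH86]. An averaging argument will show that summaries of logarithmically many bits suffice.

Let $0<\epsilon\le1$. If $\mu(k)=0$, every equilibrium is optimal, and $\mathbf c$ is one. So assume $\mu(k)>0$. Let

$$M=1+\lceil17(k+1)^2/\epsilon\rceil,\qquad h=\lceil\log_2(8nM)\rceil,\qquad N=2^h,\qquad B=4M(M+1)kh .$$

Scale $\mathbf c$ so that $\mu(k)=kN$, and put $L=\nu(k)/k$. By Proposition 3.1,

$$N/(k+1)\le L\le N. \tag{3.8}$$

A *window* is an interval $[j2^a,(j+1)2^a]\subseteq[0,N]$ with integers $j,a\ge0$. A window $K$ is *near* an integer $\theta\in[0,N]$ if $\operatorname{dist}(\theta,K)\le M|K|$. It is *active* at $\theta$ if it is $[0,N]$ or one half of a window near $\theta$.

Every near window is active, and the minimal active windows tile $[0,N]$. At most $2M+2$ windows of each length are near $\theta$. So the number of minimal active windows is at most $\kappa=1+(2M+2)h$. Every active window satisfies

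$$\operatorname{dist}(\theta,K)\le(2M+1)|K|. \tag{3.9}$$

The *positions* of $Q_i$ are its nodes, in order, followed by an artificial position $\infty$ with $d(v,\infty)=+\infty$ for all $v$. Fix a binary search tree $\mathcal T_i$ on these positions with at most $h$ levels, and write $\operatorname{lca}$ for the lowest common ancestor. The descendants of a position, including itself, are consecutive. Also, $\operatorname{lca}(w,w')$ lies between $w$ and $w'$.

A *sketch* at $\theta$ is a tuple $\tau=(\tau_1,\dots,\tau_k)$, where $\tau_i$ maps the active windows to positions of $Q_i$, such that:

(A1) $\tau_i$ is nondecreasing on the minimal active windows, read from left to right;

(A2) $\tau_i(K)=\operatorname{lca}(\tau_i(K'),\tau_i(K''))$ whenever $K$ has active halves $K',K''$;

(A3) the values of $\tau_i$ lie in a set $X_i$ closed under taking ancestors in $\mathcal T_i$, where $\sum_i|X_i|\le B$.

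The sets $X_i$ can be described by two bits per element, recording which children are present. So there are at most $4^B$ choices for them. Given $X_i$, there are at most $2^{\kappa+|X_i|}$ maps as in (A1), and (A2) determines the remaining values. The sketches at $\theta$ can therefore be enumerated from a list of size

$$8^B2^{k\kappa}=N^{O(kM^2)}. \tag{3.10}$$

A *state* is a tuple $(v,\ell,\theta,\tau)$, where $v$ is a node of some $Q_i$, the numbers $\ell,\theta\in[0,N]$ are integers, and $\tau$ is a sketch at $\theta$. We require, for every $i$ and every active window $K=[\alpha,\beta]$, that

(B1) $d(v,s)\ge-\ell-1$ and $d(v,\tau_i(K))\ge\alpha-\ell-1$;

(B2) if $v$ lies on $Q_i$ and $\beta\le\ell$, then $\tau_i(K)\preceq_i v$.

There is a *transition* from $(v,\ell,\theta,\tau)$ to $(v',\ell',\theta',\tau')$ if the two sketches agree on all windows active at both $\theta$ and $\theta'$. Its weight is

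$$\omega=3+\frac{4}{M-1}\bigl(|\ell-\theta|+|\theta-\theta'|\bigr)+\xi .$$

Here $\xi=0$ if the step from $v$ to $v'$ is a retreat, and $\xi=\max\{0,\ d(v,v')-\ell'+\ell\}$ otherwise. Transitions of infinite weight are omitted.

A *run* is a sequence of states $(v_q,\ell_q,\theta_q,\tau^q)$, $q=0,\dots,r$, joined by transitions, with $v_0=s$ and $v_r=t$. If the transitions have weights $\omega_1,\dots,\omega_r$, the *value* of the run is $\ell_r-\ell_0+\sum_q\omega_q$.

**Proposition 3.8.** *The nodes of a run, with the labels $\hat\ell_q=\ell_q+\sum_{j\le q}\omega_j$, form a schedule whose length is the value of the run.*

*Proof.* The term $\xi$ ensures (i). To verify (ii), fix $p<q$ and let

$$\Delta=\sum_{j=p}^{q-1}\bigl(|\ell_j-\theta_j|+|\theta_j-\theta_{j+1}|\bigr).$$

Then $|\ell_p-\theta_j|\le\Delta$ for $p\le j\le q$. Let $\rho$ be the least of $1,2,4,\dots$ with $(M-1)\rho\ge\Delta$. We claim that

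$$d(v_q,v_p)\ge\ell_p-\ell_q-2\rho-1. \tag{3.11}$$

If $\ell_p<\rho$, this follows from $d(v_q,v_p)\ge d(v_q,s)\ge-\ell_q-1$.

Otherwise, let $\beta=\rho\lfloor\ell_p/\rho\rfloor$ and $K=[\beta-\rho,\beta]$. For $p\le j\le q$ we have $\operatorname{dist}(\theta_j,K)\le\Delta+\rho\le M\rho$. So the window $K$ is active throughout this part of the run. Choose $Q_i$ containing $v_p$. The position $w=\tau^j_i(K)$ is then the same for all these $j$. By (B2) at step $p$, $w\preceq_i v_p$. By (3.7), and by (B1) at step $q$,

$$d(v_q,v_p)\ge d(v_q,w)\ge\beta-\rho-\ell_q-1 .$$

Since $\beta>\ell_p-\rho$, this proves (3.11).

Finally, $\rho\le1+2\Delta/(M-1)$. Hence $2\rho+1\le\sum_{j=p+1}^q\omega_j$, and (3.11) gives $\hat\ell_p-\hat\ell_q\le d(v_q,v_p)$. ∎

**Proposition 3.9.** *There is a run of value at most $(1+\epsilon)L$.*

*Proof.* Let $\pi$ be a supported potential with $\pi(s)=0$ and $\pi(t)=L$. Put $\pi(\infty)=N$.

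**(a)** We first construct states. For $\gamma\in[0,N]$, let $F_i(\gamma)$ be the first position of $Q_i$ with potential at least $\gamma$. For every window, define

$$\tau_i([\alpha,\beta])=\operatorname{lca}(F_i(\alpha),F_i(\beta)).$$

This position lies between $F_i(\alpha)$ and $F_i(\beta)$. Therefore the restriction of $\tau$ to the windows active at any $\theta$ satisfies (A1). It satisfies (A2) because $F_i((\alpha+\beta)/2)$ is a descendant of $\tau_i([\alpha,\beta])$.

Let $v$ be a node of one of the paths, and let $\ell=\lfloor\pi(v)\rfloor$. Condition (B1) holds because $\pi\in\mathbf Y$ and $\pi(\tau_i([\alpha,\beta]))\ge\alpha$. Condition (B2) holds because $\beta\le\pi(v)$ implies $F_i(\beta)\preceq_i v$.

Call an integer $\theta\in[0,N]$ *good* if the restriction also satisfies (A3), and *bad* otherwise. Each such node $v$ and each good $\theta$ thus define a state. Any two of these states agree on their common windows.

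**(b)** We show that at most $N/M$ integers are bad. For a position $w$ of $Q_i$, define an interval $I(w)$ as follows. Its right end is the potential of the last descendant of $w$. Its left end is the potential of the position just before the first descendant, or 0 if there is no such position.

These intervals grow toward the root. On each level of $\mathcal T_i$ they have disjoint interiors, so their total length over all $k$ trees is at most $khN$. Moreover, $K\subseteq I(\tau_i(K))$ for every window $K=[\alpha,\beta]$, since $F_i(\alpha)$ and $F_i(\beta)$ are descendants of $\tau_i(K)$.

Let $X_i(\theta)$ be the set of positions $w$ of $Q_i$ with

$$|I(w)|\ge1\qquad\text{and}\qquad\operatorname{dist}(\theta,I(w))\le(2M+1)|I(w)|.$$

This set is closed under taking ancestors. By (3.9), it contains $\tau_i(K)$ for every $K$ active at $\theta$. A given $w$ belongs to $X_i(\theta)$ for at most $(4M+4)|I(w)|$ integers $\theta$. Thus

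$$\sum_\theta\sum_i|X_i(\theta)|\le4(M+1)khN=BN/M .$$

Each bad $\theta$ contributes more than $B$ to this sum, which proves the claim.

**(c)** We now construct the run. Let $P$ be a simple tight $s$–$t$ path. Along $P$ the potential decreases only on reversed winning arcs, and so by at most $kL$ in total. Its total variation along $P$ is therefore at most $(2k+1)L$.

Call a winning arc $(u,v)$ *good* if $[\pi(u),\pi(v))$ contains a good integer, and *bad* otherwise. These intervals are disjoint along each $Q_i$, and the length of each is less than one plus the number of integers in it. By (b),

$$\sum_{(u,v)\text{ bad}}[\pi(v)-\pi(u)]\le kN/M+n. \tag{3.12}$$

The run starts at $s$. For each good arc $(u,v)$ whose reverse lies on $P$, in the order of $P$, it visits $v$ and then $u$. Both visits use the same good $\theta\in[\pi(u),\pi(v))$. The run ends at $t$. At its two ends it uses any good $\theta$. There are fewer than $n$ winning arcs, so the run has at most $2n$ transitions.

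The two states of a good arc $(u,v)$ contribute at most $\pi(v)-\pi(u)+1$ to $\sum_q|\ell_q-\theta_q|$. Consequently,

$$\sum_{q<r}|\ell_q-\theta_q|\le N+kL+n,\qquad \sum_{q<r}|\theta_q-\theta_{q+1}|\le(2k+1)L+2N .$$

Together these sums are at most $(3k+5)N$.

The transitions across good arcs are retreats. Each of the at most $n$ other transitions corresponds to a subpath of $P$ consisting of tight losing arcs and reversed bad arcs. The length of this subpath bounds the distance between its ends. So the term $\xi$ is at most 1, for rounding, plus the sum of $\pi(v)-\pi(u)$ over the bad arcs of the subpath. By (3.12), the terms $\xi$ total at most $kN/M+2n$.

Using $8n\le N/M$ and (3.8), we obtain

$$\sum_q\omega_q\le8n+\frac{(13k+20)N}{M-1}\le\frac{17(k+1)N}{M-1}\le\epsilon L .$$

Since $\ell_0=0$ and $\ell_r\le L$, the proposition follows. ∎

**Theorem 3.10.** *For a $k$-flow auction with $n$ arcs and $0<\epsilon\le1$, an equilibrium with payment at most $(1+\epsilon)\nu(k)$ can be computed in time $(n/\epsilon)^{O(k^5/\epsilon^2)}$ times a polynomial in the input length.*

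*Proof.* We have $k<n$, $M=O(k^2/\epsilon)$ and $N<16nM$. By (3.10), the graph of states and transitions can be built within the stated time. Its weights are nonnegative, so shortest path computations find a run of minimum value. Propositions 3.9, 3.8 and 3.7 complete the proof. ∎

For a single path, the sketches are unnecessary.

**Theorem 3.11.** *For a 1-flow auction and $\epsilon>0$, an equilibrium with payment at most $(1+\epsilon)\nu(1)$ can be computed in time polynomial in the input length and $1/\epsilon$.*

*Proof.* As before, assume $\mu(1)>0$. Now let $N=\lceil4n/\epsilon\rceil$, and scale so that $\mu(1)=N$. Then $N/2\le\nu(1)\le N$.

Let $\pi_0(v)$ be the distance from $s$ to $v$ in the original graph. Since $Q_1$ is a shortest path, $\pi_0\in\mathbf Y$. Also, $\pi-\pi_0$ is nondecreasing along $Q_1$ for every $\pi\in\mathbf Y$.

Consider sequences

$$s=u_0,\ w_1,u_1,\ \dots,\ w_g,u_g,\ w_{g+1}=t$$

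of nodes of $Q_1$, with $g<n$ and $u_j\preceq_1 w_j$ for $1\le j\le g$. Give the terms labels $\ell=\pi_0+a$, with integers $a\in[0,N]$ and $a(u_0)=0$. We require that $a$ be nondecreasing in the order $u_0,u_1,w_1,\dots,u_g,w_g,w_{g+1}$, and that

$$\begin{aligned}\ell(w_j)-\ell(u_j)&\le d(u_j,w_j)+1, && 1\le j\le g,\\ \ell(w_{j+1})-\ell(u_j)&\ge d(u_j,w_{j+1})-1, && 0\le j\le g.\end{aligned}$$

These conditions link only consecutive pairs $(w_j,u_j)$. Dynamic programming over the tuples $(j,w_j,u_j,a(w_j),a(u_j))$ therefore minimizes $\ell(t)$ in the stated time.

Adding $q$ to the label of the $q$th term turns such a sequence into a schedule of length at most $\ell(t)+2n$. Indeed, the displayed inequalities give (i), and they give (ii) for the pairs $(w_j,u_j)$. For any other terms $v_p,v_q$ with $p<q$, monotonicity of $a$ gives

$$\ell(v_p)-\ell(v_q)\le\pi_0(v_p)-\pi_0(v_q)\le d(v_q,v_p).$$

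It remains to exhibit a sequence with $\ell(t)\le\nu(1)$. Take a supported $\pi$ with $\pi(s)=0$ and $\pi(t)=\nu(1)$, and put $w_0=s$. Given $w_j\ne t$, consider the nodes of $Q_1$ reachable through tight losing arcs from a node at or before $w_j$. Let $w_{j+1}$ be the last of them, and let $u_j\preceq_1 w_j$ be a node from which it is reached.

A tight $s$–$t$ path first reaches the part of $Q_1$ beyond $w_j$ in exactly this way, so $w_{j+1}$ is strictly after $w_j$. For $j\ge1$, the maximality of $w_j$ implies that $u_j$ is strictly after $w_{j-1}$. Hence $a=\lfloor\pi-\pi_0\rfloor$ is nondecreasing in the required order. The displayed inequalities follow from $\pi\in\mathbf Y$ and from the tightness of the paths from $u_j$ to $w_{j+1}$.

By Proposition 3.7, we obtain an equilibrium with payment at most $\nu(1)+2n\le(1+\epsilon)\nu(1)$. ∎
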